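# Breaking the square-root law in the viscosity contrast for discrete Stokes equations in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the cost of solving Taylor–Hood discretizations of the Stokes equations on quasi-uniform planar meshes with $N$ unknowns. The viscosity is any measurable function with values in $[1,\kappa]$. For Krylov methods with constant-viscosity preconditioners, the standard cost bound is at best of order $N\sqrt\kappa$. We construct a randomized preconditioner with which the Bramble–Pasciak conjugate gradient method needs $N\kappa^{1/4}$ operations, in exact arithmetic and up to logarithmic factors. With matrix multiplication of exponent $\omega$, the power of $\kappa$ drops to $(\omega-2)/(2\omega-2)$, which is below $0.136$ for known algorithms. The key estimate bounds the numerical rank of well-separated blocks of a discrete Green's matrix by a multiple of the square root of the contrast. For the strain-rate form of the equations we prove a matching reduction: a smaller power would solve a class of dense systems polynomially faster than both conjugate gradients and elimination of exponent $\omega$. For stochastic Galerkin systems with affine viscosity and relative fluctuations bounded away from one, the contrast of the mean field enters the cost only logarithmically once there are $\kappa^{(\omega-2)/2}$ chaos polynomials.

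## 1. Introduction

Our subject is the solution of the linear systems produced by finite element (FE) and stochastic Galerkin finite element (SGFE) discretizations of Stokes flow with variable viscosity. Müller, Ullmann and Lang [17] solved the SGFE system with the Bramble–Pasciak conjugate gradient (BPCG) method [6], using a multigrid cycle and the diagonal of the pressure mass matrix. Their eigenvalue bounds contain no discretization parameter. They do contain the extreme values of the viscosity, and the method needs a scaling whose best value is expensive to compute.

The dependence on the viscosity contrast $\kappa$ is a general obstacle. On divergence-free fields, a constant-viscosity preconditioner leaves a condition number of order $\kappa$. The resulting cost bound is at best $N\sqrt\kappa$ per digit. Nested dissection [11, 16] does not see the contrast, but costs $N^{3/2}$, or $N^{\omega/2}$ with fast matrix multiplication. For scalar diffusion, graph Laplacian solvers remove the difficulty [4, 20]. Vector problems behave differently, since truss systems are as hard as general linear systems [13].

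Viscosity-weighted Schur complement approximations [12], augmented Lagrangian multigrid methods [19] and spectral coarse spaces [21] cope with many high-contrast configurations. To our knowledge, none of them has a total cost bound below both $N\sqrt\kappa$ and $N^{\omega/2}$ for arbitrary viscosities. Hierarchical matrices apply to arbitrary bounded coefficients, but the rank bound of Bebendorf and Hackbusch [3] is of order $\kappa\ell^3$ in the plane at accuracy $e^{-\ell}$. See [2] for estimates in coefficient-adapted norms.

We show that the square root is not the true price of contrast. Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and put
$$\theta=\frac{\omega-2}{2(\omega-1)}.\tag{1.1}$$
Classical multiplication gives $\theta=1/4$, and $\omega=2.372$ [1] gives $\theta<0.136$. For quasi-uniform planar meshes and in exact arithmetic, we obtain three results.

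- A randomized algorithm solves the FE system in $N\kappa^\theta$ operations up to logarithmic factors, for every viscosity with values in $[1,\kappa]$ (Corollary 6.3). This improves both earlier bounds polynomially when $\kappa=N^a$ with $0<a<\omega-1$.
- The same preconditioner serves the SGFE system, with an explicit Bramble–Pasciak scaling (Theorem 6.2). Suppose that the relative fluctuations stay away from one and that there are at least $\kappa^{(\omega-2)/2}$ chaos polynomials. Then the total cost is that of polylogarithmically many products with the system matrix.
- For the strain-rate form, a dense $n\times n$ system whose normal equations have condition number $\chi$ reduces to Stokes systems with $N=O(n^2)$ and $\kappa=n^2\chi$ (Theorem 7.1). An exponent below $\theta$ would therefore beat both conjugate gradients and elimination at $\chi=n^{2(\omega-2)}$.

The main new estimate is the rank bound $O(\sqrt\kappa\,\ell)$ in Lemma 5.1. Its proof adapts the determinant argument used to count harmonic functions of polynomial growth [7, 14]. We combine it with established tools: augmented Lagrangians [10], nested dissection, continuation in a diagonal shift, and the recovery of hierarchical matrices from matrix-vector products [5, 15].

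Sections 2 and 3 introduce the model and its discretization. Section 4 reduces the preconditioning task to a single FE building block, which is constructed in section 5. The solver is analyzed in section 6, and section 7 contains the reduction from dense systems.

## 2. Continuous formulation and input modeling

Let $D\subset(0,1)^2$ be a polygonal Lipschitz domain. We consider
$$-\nabla\cdot(\nu\,\mathsf Lu)+\nabla p=f,\qquad \nabla\cdot u=0\quad\text{in }D,$$
with Dirichlet data on $\partial D$. Here $\mathsf Lu=\nabla u$ is the *gradient form* used in [17], and $\mathsf Lu=\nabla^su=\frac12(\nabla u+\nabla u^T)$ is the *strain-rate form*. Sections 2–6 cover both. For $v\in H_0^1(D)^2$, integration by parts gives
$$\|\nabla\cdot v\|^2\le\|\mathsf Lv\|^2,\qquad \tfrac12\|\nabla v\|^2\le\|\mathsf Lv\|^2\le\|\nabla v\|^2.\tag{2.1}$$

The viscosity is $\nu(x,y)=\nu_0(x)+\sum_{m=1}^M\nu_m(x)y_m$, where the $y_m$ are independent and uniform on $[-\sqrt3,\sqrt3]$. We assume that, almost everywhere,
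$$1\le\nu_0\le\kappa,\qquad \sqrt3\sum_{m=1}^M|\nu_m|\le\eta\,\nu_0,\qquad 0\le\eta<1.\tag{2.2}$$
After normalization, the positivity condition of [17] implies (2.2). No regularity or geometric structure is required. A deterministic viscosity corresponds to $M=0$ and $\eta=0$.

## 3. Stochastic Galerkin finite element discretization

### 3.1. Discrete subspaces

We use $P_2/P_1$ Taylor–Hood elements with nodal bases on a shape-regular, quasi-uniform family of triangulations. The largest element diameter is $h$, the inf-sup constant is at least $\gamma\in(0,1]$, and the number of FE unknowns is $N\simeq h^{-2}$. The stochastic basis consists of the $Q=\binom{M+k}{k}$ orthonormal Legendre polynomials of total degree at most $k$.

Constants $c$ and $C$ depend only on $D$, the mesh family and $\omega$. We write $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for $L^2$ norms and spectral norms. Arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost.

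### 3.2. Matrix formulation

Let $A$ and $A_m$ be the matrices of $\int\mathsf Lu:\mathsf Lv$ and $\int\nu_m\,\mathsf Lu:\mathsf Lv$. Let $B$ be the divergence matrix, and let $G_m$ represent multiplication by $y_m$. The SGFE system is
$$\begin{bmatrix}\mathcal A&\mathcal B^T\\ \mathcal B&0\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\qquad \mathcal A=I\otimes A_0+\sum_{m=1}^MG_m\otimes A_m,\qquad \mathcal B=I\otimes B,\tag{3.1}$$
with $g$ in the range of $\mathcal B$. The solver receives the mesh, the sparse FE and stochastic matrices, and the numbers $\kappa$ and $\eta$.

By the three-term recurrence, the $G_m$ have at most $2Q\min(M,k)$ nonzero entries in total. A product with $\mathcal A$ thus costs $O(QN(1+\min(M,k)))$ operations.

Let $M_p$ be the pressure mass matrix and $D_p$ its diagonal. The element mass matrices give $\frac12D_p\preceq M_p\preceq2D_p$. We normalize every pressure block by $\mathbf 1^TD_pq=0$, and we understand all inequalities for Schur complements on this subspace. From (2.1) and inf-sup stability,
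$$B^TD_p^{-1}B\preceq2A,\qquad BA^{-1}B^T\succeq\tfrac12\gamma^2D_p,\qquad ch^2I\preceq A\preceq CI.\tag{3.2}$$
Errors are measured in the norm
$$\|(u,p)\|_*^2=u^T(I\otimes A)u+p^T(I\otimes D_p)p.$$
It is equivalent to the mean-square $H^1\times L^2/\mathbb R$ norm.

## 4. Preconditioning

### 4.1. The Schur complement

We add $\kappa\,\mathcal B^T(I\otimes D_p^{-1})$ times the second equation of (3.1) to the first. The solution is unchanged, and the matrix becomes
$$\mathcal C=\begin{bmatrix}\mathcal K&\mathcal B^T\\\mathcal B&0\end{bmatrix},\qquad\mathcal K=\mathcal A+\kappa\,I\otimes B^TD_p^{-1}B.$$
Put $K=A_0+\kappa B^TD_p^{-1}B$. By (2.2) and (3.2),
$$A\preceq K\preceq3\kappa A,\qquad(1-\eta)\,I\otimes K\preceq\mathcal K\preceq2\,I\otimes K.\tag{4.1}$$

**Lemma 4.1.** *Let $\mathcal S=\mathcal B\mathcal K^{-1}\mathcal B^T$, $\widetilde{\mathcal S}=\kappa^{-1}I\otimes D_p$ and $\sigma=\gamma^2/12$. Then $\sigma\widetilde{\mathcal S}\preceq\mathcal S\preceq\widetilde{\mathcal S}$.*

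*Proof.* The upper bound follows from $\mathcal K\succeq\mathcal B^T\widetilde{\mathcal S}^{-1}\mathcal B$. The lower bound follows from $\mathcal K\preceq6\kappa\,I\otimes A$ and (3.2). ∎

### 4.2. The velocity block

We precondition $K$ by a matrix of smaller contrast. For $\beta\in[1,\kappa]$, let
$$K_\beta=A+\frac\beta\kappa K,\qquad\text{so that}\qquad\frac\beta\kappa K\preceq K_\beta\preceq2K,\qquad A\preceq K_\beta\preceq4\beta A.\tag{4.2}$$
In section 5 we construct a symmetric matrix $Z$ with
$$\tfrac12K_\beta^{-1}\preceq Z\preceq\tfrac32K_\beta^{-1}.\tag{4.3}$$
With the block triangular, mean-based structure of [17], our preconditioner is
$$\mathcal P=\begin{bmatrix}\widetilde{\mathcal K}&0\\\mathcal B&-\widetilde{\mathcal S}\end{bmatrix},\qquad\widetilde{\mathcal K}=\frac{1-\eta}{8}\,I\otimes Z^{-1}.\tag{4.4}$$

**Lemma 4.2.** *If (4.3) holds, then $2\widetilde{\mathcal K}\preceq\mathcal K\preceq\Lambda\widetilde{\mathcal K}$ with $\Lambda=24\kappa/(\beta(1-\eta))$.*

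*Proof.* From (4.2) and (4.3) we get $\frac14Z^{-1}\preceq K\preceq\frac{3\kappa}{2\beta}Z^{-1}$. Now apply (4.1). ∎

## 5. Analysis of the finite element building block

We first bound the ranks of separated blocks of the inverse of $K_\beta$. We then turn this bound into an algorithm for $Z$.

### 5.1. Separated blocks of the inverse

We identify coefficient vectors with FE functions, extended by zero outside $D$. The matrix $K_\beta$ is a sum of positive semidefinite local forms $k_\tau$, one for each triangle $T$ and one for each pressure node $z$:
$$k_T(u,v)=\int_T\Big(1+\frac{\beta\nu_0}\kappa\Big)\mathsf Lu:\mathsf Lv,\qquad k_z(u,v)=\beta\,\frac{(Bu)_z(Bv)_z}{(D_p)_{zz}}.$$
For a triangle, let $x_\tau$ be its barycenter and $\pi_\tau$ the triangle itself. For a pressure node, let $x_\tau$ be the node and $\pi_\tau$ the union of the adjacent triangles. Then $\pi_\tau$ lies within distance $h$ of $x_\tau$, the form $k_\tau$ depends only on values in $\pi_\tau$, and
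$$k_\tau(v,v)\le2\beta\|\nabla v\|_{\pi_\tau}^2,\qquad k_T(v,v)\ge\|\nabla^sv\|_T^2.\tag{5.1}$$
In particular, $K_\beta$ couples only nodes at distance at most $2h$.

**Lemma 5.1.** *Let $x_0\in\mathbb R^2$, $0<H\le1$, and $d(x)=|x-x_0|_\infty$. Let $I_1$ and $I_2$ be the velocity indices whose nodes satisfy $d\le H/2$ and $d\ge3H/2$, respectively. Let $D_0$ be a nonnegative diagonal matrix and $\ell\ge1$. Then the block*
$$\big((K_\beta+D_0)^{-1}\big)_{I_1,I_2}$$
*is within distance $Ch^{-2}e^{-\ell}$ of a matrix of rank at most $C\sqrt\beta\,\ell$.*

*Proof.* Let $\mathcal U$ be the space of all $u=(K_\beta+D_0)^{-1}f$ with $f$ supported in $I_2$. Put $j=\lceil C_*\sqrt\beta\,\ell\rceil$, where $C_*\ge1$ is fixed in Step 3.

Only $C(1+H/h)$ indices outside $I_1$ are coupled to $I_1$. For $u\in\mathcal U$, their values determine $u_{I_1}$. This proves the lemma when $H<100jh$, so we assume $H\ge100jh$.

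*Step 1: nested energies.* Let $n=\lfloor H/(20h)\rfloor\ge4\ell$. For $0\le i\le n$, put $\rho_i=H/2+h+10ih$, which is less than $3H/2$, and
$$F_i(u)=\int_{d\le\rho_i}|\nabla u|^2+\sum_{d(x_\tau)\le\rho_i}k_\tau(u,u).$$
These quadratic forms increase with $i$. Let $\mathcal U_0\subset\mathcal U$ be a subspace of dimension $R\geq1$ on which $F_0-e^{-2\ell}F_n$ is positive definite. We claim that
$$R\le16j+2.\tag{5.2}$$

*Step 2: a thin frame with little energy.* On $\mathcal U_0$, all $F_i$ are positive definite and $\det F_n/\det F_0\le e^{2\ell R}$. Hence there is an $i<n$ with
$$\det F_{i+1}/\det F_i\le e^{2\ell R/n}.$$
The eigenvalues of $F_{i+1}$ relative to $F_i$ are at least one. At least half of them are therefore at most $e^{4\ell/n}\le1+8\ell/n$. On a subspace $\mathcal U_1$ of dimension at least $R/2$, we obtain
$$\Delta(u):=F_{i+1}(u)-F_i(u)\le C\,\frac{\ell h}{H}\,F_i(u).\tag{5.3}$$

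*Step 3: the flux through the frame.* Cut the frame $\Sigma=\{\rho_i<d\le\rho_{i+1}\}$ into $4j$ rectangles of diameter at most $CH/j$. Suppose that $R/2>8j+1$. Then some nonzero $u\in\mathcal U_1$ has mean zero on every rectangle and satisfies $\int_{d\le\rho_i}\operatorname{curl}u=0$.

Poincaré's inequality on the rectangles gives
$$\|u\|_\Sigma\le C\,\frac Hj\,\Delta(u)^{1/2}.\tag{5.4}$$
Korn's inequality on a square, for fields with mean rotation zero, has a scale-invariant constant. Together with (5.1), it gives
$$F_i(u)\le C\sum_{d(x_\tau)\le\rho_i+4h}k_\tau(u,u).\tag{5.5}$$

Let $v$ agree with $u$ at the nodes with $d\le\rho_i+5h$ and vanish at all other nodes. Then $v^T(K_\beta+D_0)u=0$ and $v^TD_0u\ge0$, so $\sum_\tau k_\tau(u,v)\le0$.

On $\pi_\tau$, we have $v=u$ if $d(x_\tau)\le\rho_i+4h$, and $v=0$ if $d(x_\tau)>\rho_i+6h$. Let $\mathcal M$ be the set of the remaining $\tau$. Their patches lie in $\Sigma$. Equivalence of norms gives $\|\nabla v\|_T\le Ch^{-1}\|u\|_T$ on each triangle. Hence, by (5.1),
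$$\sum_{\tau\in\mathcal M}k_\tau(v,v)\le C\beta h^{-2}\|u\|_\Sigma^2,\qquad\sum_{\tau\in\mathcal M}k_\tau(u,u)\le\Delta(u).$$
We now use (5.5), the Cauchy–Schwarz inequality, (5.4) and (5.3), in this order:
$$F_i(u)\le C\Big|\sum_{\tau\in\mathcal M}k_\tau(u,v)\Big|\le C\frac{\sqrt\beta}h\,\Delta(u)^{1/2}\|u\|_\Sigma\le C\frac{\sqrt\beta\,H}{jh}\,\Delta(u)\le C\frac{\sqrt\beta\,\ell}j\,F_i(u).$$
The last constant does not depend on $C_*$. For large $C_*$, this contradicts $F_i(u)>0$ and proves (5.2).

*Step 4: singular values.* By (5.2), the form $F_0-e^{-2\ell}F_n$ is nonpositive on a subspace of $\mathcal U$ of codimension at most $16j+2$. Impose the two further conditions $\int_{d\le\rho_0}u=0$. By (2.1) and (3.2),
$$F_n(u)\le3u^TK_\beta u\le3f^Tu\le Ch^{-2}|f|^2.$$
Poincaré's inequality now yields
$$|u_{I_1}|^2\le Ch^{-2}F_0(u)\le Ch^{-4}e^{-2\ell}|f|^2$$
for all $f$ in a subspace of codimension at most $16j+4$. The min-max characterization of singular values completes the proof. ∎

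The factor $\sqrt\beta$ arises because both $u$ and its stress are small on the selected frame. The usual Caccioppoli argument exploits only the smallness of $u$.

### 5.2. Static condensation

Let $r$ be a positive integer with $rh<1/4$. Choose $J\ge2$ with $rh\le2^{-J}<2rh$, and put
$$w=Nr^{\omega-2}.$$
A *box of level $j$* is a half-open dyadic square of side $2^{-j}$ in the unit square. Boxes of level $J$ are *leaves*. Two boxes of one level are *neighbors* if their closures meet.

The *skeleton* $\Gamma$ consists of the indices whose nodes are within distance $2h$ of the boundary of their leaf. Each leaf contains $O(r)$ of them. Let $K_\Gamma$ be the Schur complement of $K_\beta$ on $\Gamma$. Block elimination gives
$$K_\beta^{-1}=Z_0+Z_1^TK_\Gamma^{-1}Z_1,\qquad Z_0\succeq0,\tag{5.6}$$
where $Z_0$ is the inverse of the interior block, padded with zeros, and $Z_1$ condenses a load onto $\Gamma$.

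**Lemma 5.2.** *In $O(w)$ operations one can compute $K_\Gamma$ and factorizations that apply $Z_0$, $Z_1$ and $Z_1^T$ in $O(N\log N)$ operations. A product of $K_\Gamma$ with $r$ vectors costs $O(w)$.*

*Proof.* We run nested dissection from boxes of side about $h$ up to the leaves. In each box we eliminate all remaining nodes at distance more than $2h$ from its boundary. These nodes are coupled only to nodes of the same box.

For a box of side $H$, this is a dense positive definite elimination of size $O(H/h)$. It takes $O((H/h)^\omega)$ operations and $O((H/h)^2)$ storage. There are $H^{-2}$ such boxes, and summation over the levels gives the first claim.

Finally, $K_\Gamma$ couples only neighboring leaves. It thus consists of $O(4^J)$ blocks of size $O(r)$, and $4^Jr^\omega\le Cw$. ∎

### 5.3. Recovery from matrix-vector products

Two boxes of one level form an *admissible pair* if their parents are neighbors but they are not. A matrix on $\Gamma$ splits into the blocks of the admissible pairs of levels $2,\dots,J$ and the blocks of neighboring leaves. We call it *hierarchical* if every admissible block is stored in factored form with rank at most $r$.

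On each level, the factors consist of $O(4^J)$ matrices of size $r\times r$. A hierarchical matrix can therefore be applied to one vector in $O(JN)$ operations and to $r$ vectors in $O(Jw)$ operations.

The next lemma is the peeling algorithm of Lin, Lu and Ying [15]. We include a crude error analysis, which suffices here. See [5] for a related analysis.

**Lemma 5.3.** *Let $\delta>0$ be given. Let $E$ be a symmetric matrix on $\Gamma$ whose admissible blocks are within distance $\delta$ of rank $r$, and let $\|E'-E\|\le\delta$. Using $O(J)$ products of $E'$ with $r$ vectors and $O(J^2w)$ further operations, one can compute a symmetric hierarchical matrix $\widehat E$ such that*
$$\|\widehat E-E\|\le N^{CJ}\delta$$
*with probability at least $1-N^{-3}$.*

*Proof.* Let $E^{(j)}$ collect the admissible blocks of level $j$. Suppose that approximations $\widehat E^{(i)}$ are known for $i<j$, and put
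$$R_j=E-\sum_{i<j}E^{(i)},\qquad R_j'=E'-\sum_{i<j}\widehat E^{(i)}.$$
Assume inductively that $\|R_j'-R_j\|\le\delta_j$, where $\delta_j\ge\delta_2=\delta$.

*Simultaneous products.* The matrix $R_j$ couples boxes of level $j$ only if their integer coordinates differ by at most $3$. Color these boxes by their coordinates modulo $7$. For one color, stack test matrices $\Omega_Y$, one for each box $Y$ of that color, into a matrix $\Omega$ that vanishes elsewhere. If $(X,Y)$ is admissible and $Y$ has this color, the rows of $R_j\Omega$ in $X$ equal $E_{XY}\Omega_Y$.

Thus 49 products with $R_j'$ provide all $E_{XY}\Omega_Y$, each with error at most $\delta_j\|\Omega\|$. Test matrices that depend on the pair are handled by repeating this for each of the at most 49 offsets between $X$ and $Y$.

*First pass.* Take standard Gaussian matrices $\Omega_Y$ with $r$ columns. Fix an admissible block $F=E_{XY}$. Let $F_r$ be its best approximation of rank at most $r$, and let $V$ contain an orthonormal basis of the row space of $F_r$.

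The matrix $V^T\Omega_Y$ is standard Gaussian. A square Gaussian matrix of order at most $r$ has an inverse of norm greater than $t$ with probability at most $r^{3/2}/t$. Indeed, the norm of each row of its inverse is distributed as the reciprocal modulus of a standard Gaussian variable. By Markov's inequality and a union bound over all pairs and levels, with probability at least $1-N^{-3}$ all stacked matrices satisfy $\|\Omega\|\le N^C$ and all $V^T\Omega_Y$ have right inverses of norm at most $N^C$.

Let $T$ be the computed approximation of $F\Omega_Y$. Compute a Cholesky factorization $LL^T=T^TT+\delta_j^2I$ and put $U=TL^{-T}$. The singular value decomposition of $T$ shows that
$$0\preceq UU^T\preceq I,\qquad\|(I-UU^T)T\|\le\delta_j.$$
Since $\|F_r\Omega_Y-T\|\le2\delta_j\|\Omega\|$, we get $\|(I-UU^T)F_r\Omega_Y\|\le N^C\delta_j$. We have $F_r\Omega_Y=F_rV(V^T\Omega_Y)$. Multiplying by the right inverse and using $\|F-F_r\|\le\delta$ gives
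$$\|(I-UU^T)F\|\le N^C\delta_j.$$

*Second pass.* Use the matrices $U$ as test matrices. This provides an approximation $T'$ of $F^TU$ with error at most $N^C\delta_j$. Then $U(T')^T$ has rank at most $r$ and approximates $F$ to within $N^C\delta_j$. We keep this block for one ordering of each pair and its transpose for the other.

Summing over the blocks, we may take $\delta_{j+1}=N^C\delta_j$. After level $J$, we read off the blocks of neighboring leaves with identity test matrices and symmetrize them. On each level, the dense computations cost $O(w)$ and the products with earlier levels cost $O(Jw)$. ∎

### 5.4. Construction of the preconditioner

Lemma 5.3 needs products with the inverse that we want to compute. We obtain them by continuation from a large diagonal shift.

**Theorem 5.4.** *For every $\beta\in[1,\kappa]$, a randomized algorithm with*
$$O\big(N\beta^{(\omega-2)/2}\log^7N\big)$$
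*operations produces a symmetric matrix $Z$ that satisfies (4.3) with probability at least $1-1/N$. A product of $Z$ with a vector costs $O(N\log N)$.*

*Proof.* We may assume that $N$ exceeds a constant. Put $\ell=C_1\log^2N$, with $C_1$ chosen below. Let $r=O(\sqrt\beta\log^2N)$ and $\delta=Ch^{-2}e^{-\ell}$ be the rank and the error from Lemma 5.1.

If $rh\ge1/4$, we use complete nested dissection. It gives $Z=K_\beta^{-1}$ at cost $O(h^{-\omega})=O(Nr^{\omega-2})$, with $O(N\log N)$ storage. From now on let $rh<1/4$, which implies $\beta\le CN$.

For $s\ge0$, put $E_s=(K_\Gamma+sI)^{-1}$. This is the $\Gamma\times\Gamma$ block of $(K_\beta+D_0)^{-1}$, where $D_0$ equals $s$ on $\Gamma$ and zero elsewhere. By Lemma 5.1, all admissible blocks of $E_s$ are within distance $\delta$ of rank $r$.

By (3.2) and (4.2), $ch^2I\preceq K_\Gamma\preceq s_0I$ with $s_0=C\beta$. Starting from $s_0$, halve the shift until it is at most $ch^2$, and then set it to zero. This takes $O(\log N)$ steps, and consecutive shifts $s>s'$ satisfy $E_s\preceq E_{s'}\preceq2E_s$. We maintain a hierarchical matrix $\widehat E_s$ with
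$$\tfrac12E_s\preceq\widehat E_s\preceq\tfrac32E_s.\tag{5.7}$$
Initially, $\widehat E_{s_0}=I/(2s_0)$ has this property.

Given (5.7), we have $\frac14E_{s'}\preceq\widehat E_s\preceq\frac32E_{s'}$. Hence $q$ steps of the preconditioned Richardson iteration define a matrix
$$E'=\sum_{i=0}^{q-1}\big(I-\widehat E_s(K_\Gamma+s'I)\big)^i\widehat E_s\qquad\text{with}\qquad\|E'-E_{s'}\|\le(3/4)^q\|E_{s'}\|.$$
The error is at most $\delta$ for $q=O(\log^2N)$. A product of $E'$ with $r$ vectors then costs $O(w\log^3N)$.

Lemma 5.3 yields $\widehat E_{s'}$ with error at most $N^{CJ}\delta$. We have $J=O(\log N)$ and $\lambda_{\min}(E_{s'})\ge c/N$. For large $C_1$, the error is therefore at most $\frac12\lambda_{\min}(E_{s'})$. This restores (5.7), so errors do not accumulate from one shift to the next.

Each shift costs $O(w\log^4N)$. The total is $O(w\log^5N)$, which is within the stated bound because $\omega\le3$. The failure probability is $O(N^{-3}\log N)\le1/N$. Finally, $Z=Z_0+Z_1^T\widehat E_0Z_1$ satisfies (4.3) by (5.6) and (5.7), and it can be applied in $O(N\log N)$ operations. ∎

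## 6. Iterative solver

### 6.1. The Bramble–Pasciak conjugate gradient method

The following estimate is a variant of the analysis in [6].

**Lemma 6.1.** *Assume (4.3), and let $\mathcal H=\operatorname{diag}(\mathcal K-\widetilde{\mathcal K},\widetilde{\mathcal S})$. Then $\mathcal H$ is positive definite, and $\mathcal P^{-1}\mathcal C$ is $\mathcal H$-symmetric with eigenvalues in $[\sigma/3,4\Lambda]$.*

*Proof.* Lemma 4.2 gives
$$\tfrac12\mathcal K\preceq\mathcal K-\widetilde{\mathcal K}\preceq\mathcal K,\qquad\mathcal K\preceq\mathcal K\widetilde{\mathcal K}^{-1}\mathcal K-\mathcal K\preceq(\Lambda-1)\mathcal K.$$
Block multiplication shows that $\mathcal H\mathcal P^{-1}\mathcal C$ is symmetric. For $z=(u,p)$ and $v=u+\mathcal K^{-1}\mathcal B^Tp$, its quadratic form is
$$e(z)=v^T(\mathcal K\widetilde{\mathcal K}^{-1}\mathcal K-\mathcal K)v+p^T\mathcal Sp.$$
Note that $(v-u)^T\mathcal K(v-u)=p^T\mathcal Sp$. With Lemma 4.1 we obtain
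$$z^T\mathcal Hz\le2v^T\mathcal Kv+(2+\sigma^{-1})\,p^T\mathcal Sp\le3\sigma^{-1}e(z)$$
and
$$e(z)\le2(\Lambda-1)\,u^T\mathcal Ku+(2\Lambda-1)\,p^T\mathcal Sp\le4\Lambda\,z^T\mathcal Hz.\qquad∎$$

The BPCG method is the conjugate gradient method for $\mathcal P^{-1}\mathcal C$ in the $\mathcal H$-inner product. It never needs products with $Z^{-1}$, because
$$\mathcal H\mathcal P^{-1}\begin{bmatrix}r_1\\r_2\end{bmatrix}=\begin{bmatrix}\mathcal K\widetilde{\mathcal K}^{-1}r_1-r_1\\\mathcal B\widetilde{\mathcal K}^{-1}r_1-r_2\end{bmatrix}.$$
See [6, 18] for implementations.

### 6.2. Operation counts

**Theorem 6.2.** *Consider (3.1), in either form, under (2.2) and the mesh assumptions of section 3.1. Let $1\le\beta\le\kappa$. The preconditioner (4.4) can be set up in $O(N\beta^{(\omega-2)/2}\log^7N)$ operations. With probability at least $1-1/N$, the following holds for all right-hand sides and all $\varepsilon\in(0,\frac12)$. The BPCG method reduces the error in $\|\cdot\|_*$ by the factor $\varepsilon$ within*
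$$C\sqrt{\frac\kappa{\beta(1-\eta)}}\;\log\frac\kappa{(1-\eta)\varepsilon}$$
*iterations, each of which costs $O\big(QN(\log N+\min(M,k))\big)$ operations.*

*Proof.* The costs follow from Theorem 5.4 and section 3.2. By Lemma 6.1, the condition number of $\mathcal P^{-1}\mathcal C$ is at most $12\Lambda/\sigma$. The standard conjugate gradient bound shows that $i$ iterations reduce the error in the norm $e(\cdot)^{1/2}$ by the factor $2\exp(-ci/\sqrt\Lambda)$. By Lemma 6.1 and (4.1), this norm is equivalent to $\|\cdot\|_*$ up to a constant times a fixed power of $\kappa/(1-\eta)$. ∎

The parameter $\beta$ trades setup work against iterations.

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, each of the following holds with probability at least $1-1/N$.*

*(a) For a deterministic viscosity with values in $[1,\kappa]$, the FE system is solved to relative error $\varepsilon$ in*
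$$O\Big(N\kappa^\theta\big(\log^7N+\log N\,\log(\kappa/\varepsilon)\big)\Big)$$
*operations, setup included, with $\theta$ from (1.1).*

*(b) If $Q\ge\kappa^{(\omega-2)/2}$, the SGFE system is solved to relative error $\varepsilon$ in*
$$O\Big(QN\Big(\log^7N+\frac{\log N+\min(M,k)}{\sqrt{1-\eta}}\,\log\frac\kappa{(1-\eta)\varepsilon}\Big)\Big)$$
*operations, setup included.*

*Proof.* Start from the zero vector. For (a), take $\beta=\kappa^{1/(\omega-1)}$, so that $\beta^{(\omega-2)/2}=\sqrt{\kappa/\beta}=\kappa^\theta$. For (b), take $\beta=\kappa$. ∎

## 7. A worst-case example

We now show that the exponent $\theta$ also arises from the opposite direction. In this section $D$ is the unit square, the viscosity is deterministic, and $\mathsf Lu=\nabla^su$. We encode a dense matrix in a truss made of highly viscous elements. Kyng and Zhang [13] proved that trusses can encode general linear systems. Our construction also has to respect incompressibility and to use as little contrast as possible.

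**Theorem 7.1.** *There is a fixed mesh family as in section 3.1 with the following property. Let $n\ge2$, and let $W\in\mathbb R^{n\times n}$ satisfy $\chi^{-1}I\preceq W^TW\preceq I$. Put $\kappa=n^2\chi$. In $O(n^2)$ operations one can construct a mesh from this family with $N=O(n^2)$, an elementwise constant viscosity with values in $\{1,\kappa\}$, and a matrix $\Phi$ with $O(n)$ nonzero entries, such that*
$$c_1\frac\kappa n|Wx|^2\le\min\{u^TA_0u:\ Bu=0,\ \Phi u=x\}\le c_2\frac\kappa n|Wx|^2\tag{7.1}$$
*for all $x\in\mathbb R^n$. The constants $c_1,c_2>0$ are absolute.*

*Proof.* The viscous form is invariant under dilations, so we work on $(0,2n)^2$.

*The mesh.* Divide the square into unit cells, and call their corners *joints*. In each cell add the center and the four points halfway between the center and the midpoints of the sides. Join each of these four points to the endpoints of its side, which gives four *side triangles*. Join the center to the other eight vertices of the cell by *spokes*, which gives eight *inner triangles*.

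Let $t=1/20$. For $1\le i,j\le n$, move the joint $(2j-1,i)$ vertically by $tW_{ij}$. Since $|W_{ij}|\le1$, these meshes are uniformly shape-regular and quasi-uniform. No triangle has two boundary edges, so the Taylor–Hood pair is uniformly stable [22].

*The viscosity.* The two side triangles along an interior lattice edge form a *bar*. Distinct bars meet only at joints. The *stiff* bars are the horizontal bars in rows $1,\dots,n$ and the interior vertical bars between rows $1$ and $n$. We put $\nu=\kappa$ on the stiff bars and $\nu=1$ elsewhere.

*Elongations.* For a bar with end joints $P$ and $P'$, define
$$\lambda=(P'-P)\cdot\big(u(P')-u(P)\big).$$
Integration along the edge and equivalence of norms give $|\lambda|\le C\|\nabla^su\|_{\rm bar}$ for FE functions. Conversely, any values at $P$ and $P'$ are interpolated by a unique sum of a translation, an infinitesimal rotation and a dilation. This affine field has $\nabla^su=\lambda|P'-P|^{-2}I$.

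Write $(s_{a,i},z_{a,i})$ for the velocity at the joint with label $(a,i)$, and put
$$x_j^{(i)}=2z_{2j-1,i}-z_{2j-2,i}-z_{2j,i},\qquad\Phi u=x^{(1)}.$$
In row $i$, the bars to the left and right of the joint $(2j-1,i)$ have the directions $(1,tW_{ij})$ and $(1,-tW_{ij})$. Since $s_{0,i}=s_{2n,i}=0$, the elongations in this row sum to
$$\sum_{\text{row }i}\lambda=t\,(Wx^{(i)})_i.\tag{7.2}$$

*Lower bound.* Let $\Phi u=x$, and let $\boldsymbol\lambda$ collect the elongations of the stiff bars. Then $\kappa|\boldsymbol\lambda|^2\le Cu^TA_0u$. The vertical bars remain vertical, so $d^{(l)}=x^{(l+1)}-x^{(l)}$ satisfies $\sum_{l=1}^{n-1}|d^{(l)}|^2\le C|\boldsymbol\lambda|^2$. By (7.2),
$$(Wx)_i=\frac1t\sum_{\text{row }i}\lambda-\sum_{l=1}^{i-1}(Wd^{(l)})_i.$$
As $\|W\|\le1$, it follows that
$$|Wx|\le\frac{\sqrt{2n}}t|\boldsymbol\lambda|+\sum_{l=1}^{n-1}|d^{(l)}|\le C\sqrt n\,|\boldsymbol\lambda|.$$
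This is the left inequality in (7.1).

*Upper bound.* Given $x$, prescribe in rows $1\le i\le n$
$$z_{2j-1,i}=\frac{x_j}2,\qquad z_{2j,i}=0,\qquad s_{a,i}=\frac{ta}{2n}(Wx)_i-\frac t2\sum_{b=1}^aW_{i,\lceil b/2\rceil}\,x_{\lceil b/2\rceil}.$$
Prescribe zero at all other joints. These values vanish on the boundary. The stiff vertical bars have elongation zero, and every horizontal bar in row $i$ has elongation $t(Wx)_i/(2n)$. Hence
$$|\boldsymbol\lambda|^2=\frac{t^2}{2n}|Wx|^2.$$
For fixed $a$, the vector $(s_{a,i})_i$ is $W$ times a vector of norm at most $2t|x|$. The squares of all joint values therefore sum to at most $Cn|x|^2$.

Extend the joint values to every bar by the affine field described above, and put zero at the remaining vertices. This defines a continuous piecewise linear field $u_0$ with zero boundary values.

It remains to enforce the constraint. Let $b_P$ be the quadratic edge bubble of the spoke from a cell center $O$ to a vertex $P$. For every continuous piecewise linear $q$,
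$$\int b_P\,(P-O)\cdot\nabla q=\big(q(P)-q(O)\big)\int b_P.$$
On one cell, these eight functionals form a basis of the functionals that vanish on constants. We can thus add a combination of the fields $b_P(P-O)$ to $u_0$ so that the result $u$ satisfies $\int_{\rm cell}u\cdot\nabla q=0$ for all $q$. The coefficients are bounded by $C\max_{\rm cell}|u_0|$.

Summation over the cells and integration by parts give $Bu=0$. The corrections vanish on all side triangles, so $\Phi u=x$ and
$$u^TA_0u\le C\frac\kappa n|Wx|^2+Cn|x|^2.$$
Since $n|x|^2\le n\chi|Wx|^2=\frac\kappa n|Wx|^2$, the right inequality in (7.1) follows. ∎

**Corollary 7.2.** *Let $\theta'\ge0$. Suppose that the strain-rate FE systems on this mesh family can be solved to relative error $\varepsilon$ in $N^{1+o(1)}\kappa^{\theta'}\log^{O(1)}(\kappa/\varepsilon)$ operations. Then all dense systems $Wx=b$ with*
$$n^{-2(\omega-2)}I\preceq W^TW\preceq I$$
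*can be solved to relative residual $\varepsilon$ in*
$$n^{2+2(\omega-1)\theta'+o(1)}\log(1/\varepsilon)$$
*operations. The exponent $2+2(\omega-1)\theta'$ is smaller than $\omega$ exactly when $\theta'<\theta$.*

*Proof.* Apply Theorem 7.1 with $\chi=n^{2(\omega-2)}$, so that $\kappa=n^{2(\omega-1)}$. For $\xi\in\mathbb R^n$, let $R\xi=\Phi u$, where $u$ is the discrete Stokes velocity for $f=\Phi^T\xi$ and $g=0$. The minimum in (7.1) equals $x^TR^{-1}x$. Hence the eigenvalues of $\frac\kappa nWRW^T$ lie in $[1/c_2,1/c_1]$, and the iteration
$$x\leftarrow x+c_1\frac\kappa n\,RW^T(b-Wx)$$
multiplies $|b-Wx|$ by at most $1-c_1/c_2$.

All norms involved, including that of the Stokes solution operator, are bounded by powers of $\kappa$. Stokes solves of relative accuracy $\kappa^{-C}$ therefore preserve the factor $1-c_1/(2c_2)$. We need $O(\log(1/\varepsilon))$ steps, each with one Stokes solve and $O(n^2)$ further operations. If the Stokes solver is randomized with constant success probability, we repeat any step that fails to reduce the residual by this factor. The bound then holds in expectation. ∎

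On the class in Corollary 7.2, elimination costs $n^\omega$, and conjugate gradients for the normal equations cost $n^2\sqrt\chi=n^\omega$ per digit. We know of no algorithm for this class that beats the matrix multiplication exponent. Lower bounds for methods based on matrix-vector products are given in [9]. Corollary 7.2 is a reduction and gives no unconditional lower bound. It is consistent with the fast truss solver of [8], which assumes a stiffly connected triangulated truss, whereas our bars form a hinged quadrilateral grid.

## 8. Conclusion

We have studied how the cost of solving planar Taylor–Hood Stokes systems on quasi-uniform meshes depends on the viscosity contrast. Up to logarithmic factors, our findings are as follows.

- Separated blocks of the inverse of an augmented velocity matrix of contrast $\beta$ have numerical rank $O(\sqrt\beta)$.
- This inverse can be approximated at cost $N\beta^{(\omega-2)/2}$ and then applied at cost $N$.
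- Balancing $\beta$ against the number of BPCG iterations gives the total cost $N\kappa^\theta$. The scaling of the preconditioner requires no eigenvalue computation.
- In SGFE systems, all chaos coefficients share one setup. If there are enough of them, the polynomial dependence on the contrast of the mean field disappears. The factor $(1-\eta)^{-1/2}$ caused by the fluctuations remains.
- For the strain-rate form, lowering $\theta$ would improve the solution of dense systems.

These are asymptotic results in exact arithmetic. We have not optimized the logarithmic factors or studied rounding errors. We also leave open the cases of graded meshes and three dimensions, and whether the gradient form admits a smaller exponent.

## References

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, Proc. SODA, 2025.
2. M. Bebendorf, *Low-rank approximation of elliptic boundary value problems with high-contrast coefficients*, SIAM J. Math. Anal., 48 (2016).
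3. M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003).
4. E. G. Boman, B. Hendrickson, and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008).
5. N. Boullé, D. Halikias, and A. Townsend, *Elliptic PDE learning is provably data-efficient*, Proc. Natl. Acad. Sci. USA, 120 (2023).
6. J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988).
7. T. H. Colding and W. P. Minicozzi II, *Harmonic functions on manifolds*, Ann. of Math., 146 (1997).
8. S. I. Daitch and D. A. Spielman, *Support-graph preconditioners for 2-dimensional trusses*, preprint, 2007.
9. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
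10. M. Fortin and R. Glowinski, *Augmented Lagrangian Methods*, North-Holland, 1983.
11. A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).
12. P. P. Grinevich and M. A. Olshanskii, *An iterative method for the Stokes-type problem with variable viscosity*, SIAM J. Sci. Comput., 31 (2009).
13. R. Kyng and P. Zhang, *Hardness results for structured linear systems*, Proc. FOCS, 2017.
14. P. Li and J. Wang, *Counting dimensions of $L$-harmonic functions*, Ann. of Math., 152 (2000).
15. L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011).
16. R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).
17. C. Müller, S. Ullmann, and J. Lang, *A Bramble-Pasciak conjugate gradient method for discrete Stokes equations with random viscosity*, arXiv:1801.01838, 2018.
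18. J. Peters, V. Reichelt, and A. Reusken, *Fast iterative solvers for discrete Stokes equations*, SIAM J. Sci. Comput., 27 (2005).
19. Y. Shih, G. Stadler, and F. Wechsung, *Robust multigrid techniques for augmented Lagrangian preconditioning of incompressible Stokes equations with extreme viscosity variations*, SIAM J. Sci. Comput., 45 (2023).
20. D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014).
21. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014).
22. R. Verfürth, *Error estimates for a mixed finite element approximation of the Stokes equations*, RAIRO Anal. Numér., 18 (1984).
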